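\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kmin}{k_{\min}}
\newcommand{\kmax}{k_{\max}}
\newcommand{\Ber}{\mathrm{Ber}}

\title{Nonparametric Detection of Connected Structures\\ of Unknown Shape over Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Detection of an anomalous structure over a network of $n$ nodes is studied when the structure is only known to be connected. Its nodes receive samples from a distribution $q$ and the other nodes from a distribution $p$, both arbitrary and unknown. The question is which sizes of structure allow a single test to be consistent for all $p\neq q$. Two criteria are established for networks of bounded degree. The first concerns small structures. Size $\omega(\log n)$ is always necessary, and it is sufficient whenever the local limits of the network are recurrent. More precisely, it is sufficient on the network and all its subnetworks if and only if no local limit carries random paths with exponential intersection tails. For vertex-transitive networks the same criterion holds without passing to subnetworks. The second criterion is a square law for large structures. In a network without narrow necks, structures that cover up to a fraction $1-\delta$ of the nodes are detectable if and only if independent node failures of probability $\delta^2$ disconnect the network with high probability. The problem is solved completely on lattices. In the plane, the structure must have $\omega(\log n)$ nodes and its complement $\omega(n^{7/8})$ nodes. In dimension $d\ge3$, these orders become $\omega(\sqrt n)$ and $\omega(n^{1-1/(4d)})$.
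\end{abstract}

\section{Introduction}\label{sec:intro}

Each node of a network records one sample, and a detector must decide whether all samples come from one distribution $p$, or whether the samples on some set of nodes come from another distribution $q$. Zou, Liang and Poor \cite{ZLP} posed this problem with $p$ and $q$ \emph{arbitrary} and \emph{unknown}. They asked how the minimum and maximum sizes of the anomalous set must scale for one test to be consistent for every pair $p\ne q$. For intervals, disks and rectangles, they showed that the right minimum size is $\omega(\log n)$ and that the maximum size is barely restricted.

In the applications behind the problem, the shape is seldom known. A contaminant follows the terrain, a crack follows the grain of a material, and an infection follows the links of a network. The anomalous set is connected, and little else can be assumed. This paper treats all connected sets as candidates, on general networks.

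Two difficulties appear. First, the number of connected sets of size $k$ can be exponential in $k$. When $q$ is close to $p$, this number overwhelms the evidence in any one set, so the union bound behind a scan test fails. Second, a large connected set can have a scattered complement. The data then resemble independent samples from a mixture of $p$ and $q$, which is itself a legitimate null hypothesis. The first difficulty governs the minimum size and the second governs the maximum size.

The symbols $O,\Theta,o,\omega$ have their usual meanings as $n\to\infty$, and ``with high probability'' means with probability tending to one. The letters $C$ and $c$ denote positive constants that do not depend on $n$.

\subsection{Main Contributions}

For the minimum size, we determine which networks of bounded degree keep the order $\omega(\log n)$ when the shape is unknown (Theorem~\ref{thm:eit}). The only obstruction is a random path with exponential intersection tails. In particular, on every network whose local limits are recurrent, an arbitrary connected set is detectable at the same order of size as an interval on a line.

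For the maximum size, we show that detection is equivalent to a question of network reliability at the \emph{square} of the uncovered fraction (Theorems~\ref{thm:suff} and~\ref{thm:nec}). The sufficient half follows from a theorem that holds for every family of candidate sets (Theorem~\ref{thm:square}). On a vertex-transitive network without narrow necks, the complement must have $\omega(n^{1-1/(2\kappa)})$ nodes, where $\kappa$ is the vertex connectivity. This restriction is entirely a price of not knowing $p$.

On lattices of every dimension $d\ge2$, we obtain matching necessary and sufficient conditions on both sizes (Theorem~\ref{thm:lattice}).

\subsection{Related Work}

Paths with a known starting node and known distributions were studied in \cite{ACHZ,BP}. These papers show that a planar path is detectable at any fixed signal strength, and that exponential intersection tails allow a weak path to be hidden. The closest result for an unknown start is that of Chatterjee and Zeitouni \cite{CZ}. They use polynomial statistics to detect a directed path with a Gaussian mean shift of order $(\log n)^{-1/2}$. Their path crosses the planar lattice, and so has order $\sqrt n$ nodes. Arbitrary connected sets with a mean shift were considered in \cite{ACD}, where a sharp rate is obtained for very small sets, and in \cite{QS}. The percolation tests of \cite{AG} need no knowledge of shape, but their guarantees for paths require the signal to exceed a constant. Geometric bounds for general sets of Gaussian mean shifts appear in \cite{APV}.

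For unknown distributions, \cite{ZLP} scans the maximum mean discrepancy, and \cite{ACTW} analyzes permutation and rank scans. Both concern families of simple shapes. We are not aware of an earlier characterization of either size for arbitrary connected sets.

Several of our tools have known origins. Exponential intersection tails and unpredictable paths are due to Benjamini, Pemantle and Peres \cite{BPP}, and Appendix~\ref{app:lattice} adapts their method and that of H\"aggstr\"om and Mossel \cite{HM}. Sums over chains of nodes are used for directed polymers in \cite{BL}. Lemma~\ref{lem:phi}(c) is an inequality of reverse hypercontractive type \cite{MOS}. The random contraction in Lemma~\ref{lem:unique} is in the spirit of \cite{CCHPP}.

\subsection{Organization of the Paper}

Section~\ref{sec:model} states the problem and the geometric notions. Section~\ref{sec:general} gives the test and the results for general networks. Section~\ref{sec:special} applies them to specific networks, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

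\section{Problem Statement and Preliminaries}\label{sec:model}

\subsection{Problem Statement}

A network is a connected simple graph $G_n=(V,E)$ with $n$ nodes, where $n$ runs through an infinite set of integers. All degrees are at most a constant $D\ge2$. Node $x$ records a sample $Y_x$ in a fixed Polish space with at least two points, and the samples are independent. Under $H_0$ they all have distribution $p$, and their joint law is denoted by $P$. Under $H_{1,S}$ they have distribution $q$ on $S$ and $p$ elsewhere, and their joint law is $P_S$. The candidate structures are
\[
\cS_n=\{S\subset V:\ S\text{ is connected and }\kmin\le|S|\le\kmax\},
\]
where $1\le\kmin\le\min\{\kmax,n/2\}$. The risk of a test is
\[
R_n=P(\text{decide }H_1)+\max_{S\in\cS_n}P_S(\text{decide }H_0).
\]

\begin{definition}
A test that does not depend on $p$ or $q$ is \emph{universally consistent} if $R_n\to0$ for every fixed pair $p\ne q$. A family of candidates is \emph{universally detectable} if it admits such a test.
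\end{definition}

This is the notion of consistency used in \cite{ZLP}. The union of two universally detectable families is universally detectable, since both tests can be run together.

\begin{definition}
The networks have \emph{logarithmic resolution} if, with $\kmax=\lfloor n/2\rfloor$, the family $\cS_n$ is universally detectable for every choice of $\kmin=\omega(\log n)$.
\end{definition}

\subsection{Preliminaries of Network Geometry}

An infinite rooted graph $(G,o)$ is a \emph{local limit} of the networks if, along a subsequence, there are nodes $x_n$ such that each ball around $x_n$ is eventually isomorphic, as a rooted graph, to the ball of the same radius around $o$. The nodes $x_n$ may be chosen freely.

The graph $G$ has \emph{exponential intersection tails} (EIT) if there is a random infinite self-avoiding path $\gamma$ from a fixed node such that
\[
\E(1+\lambda)^{|\gamma\cap\gamma'|}<\infty\quad\text{for some }\lambda>0.
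\]
A prime on a random set denotes an independent copy, and intersections count nodes. The lattice $\Z^d$ has EIT for $d\ge3$ \cite{BPP}, as does the Heisenberg group \cite{BS}. A recurrent graph does not, because such a path defines a unit flow of finite energy \cite{LP}.

The networks have \emph{no narrow necks} if for every $K$ there is an $M$, independent of $n$, such that at least $K$ edges leave every set $U$ with $M\le|U|\le n-M$. Expanders have this property, and so do lattices of dimension $d\ge2$ by the edge-isoperimetric inequality \cite{BoL}.

We also use the standard second moment bound. Let $S$ be random, let $L$ be the likelihood ratio of $\E P_S$ to $P$, and let $\lambda=\chi^2(q\|p)$. Then every test satisfies
\begin{equation}\label{eq:second}
R_n\ge1-\tfrac12\sqrt{\E_PL^2-1}-\Pr(S\notin\cS_n),\qquad \E_PL^2=\E(1+\lambda)^{|S\cap S'|}.
\end{equation}
Each $\lambda\in(0,1]$ is attained by $p=\Ber(1/2)$ and $q=\Ber((1+\sqrt\lambda)/2)$, placed on two points of the sample space.

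\section{General Network}\label{sec:general}

\subsection{Test and Performance}

The test pools evidence from all candidates through a polynomial. Let $T(z)=\sum_{A\subset V}c_A\prod_{x\in A}z_x$ have coefficients in a Euclidean space. Write $\partial_A$ for the derivative in all the variables indexed by $A$. For $r>0$, define
\[
\Phi^T_r(z)=\sum_{A\subset V}r^{|A|}\|\partial_AT(z)\|^2,\qquad
\|T\|_r^2=\sum_{A\subset V}r^{|A|}\|c_A\|^2 .
\]
We say that $T$ \emph{certifies} $S$ at contrast $\Delta$ if, for some real $a$,
\begin{equation}\label{eq:cert}
\|T(\Delta(\one_S-a\one))\|\ge\exp\big(n(a-|S|/n)^2\big).
\end{equation}

Let $B_1,B_2,\dots$ enumerate a countable algebra that generates the Borel sets of the sample space. Put $\hat\xi^{\,i}_x=\one_{B_i}(Y_x)-n^{-1}\sum_y\one_{B_i}(Y_y)$. Given nonzero polynomials $T_1,T_2,\dots$, which depend on $n$, the test is
\begin{equation}\label{eq:test}
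\max_{1\le i,m\le J_n}\frac{\Phi_5^{T_m}(\hat\xi^{\,i})}{\|T_m\|_7}\quad
\begin{cases}\ge1,&\text{decide }H_1,\\ <1,&\text{decide }H_0.\end{cases}
\end{equation}
The derivative terms prevent noise from cancelling the signal. This allows polynomials of unbounded degree, with no need to bound their variance under $H_1$.

\begin{proposition}\label{prop:test}
Consider any family of candidate sets. Suppose that for each fixed $m$, we have $\|T_m\|_7\to0$, and for large $n$ the polynomial $T_m$ certifies every candidate at every contrast $\Delta\in[1/m,1]$. If $J_n\to\infty$ slowly enough, then the test \eqref{eq:test} is universally consistent, and its type I error tends to zero uniformly in $p$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:test}.\end{proof}

Our first construction of such polynomials uses neither connectivity nor a degree bound.

\begin{theorem}[Square Law]\label{thm:square}
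Consider any family of sets with sizes in $[\alpha n,(1-\delta)n]$, where $\alpha,\delta>0$ may depend on $n$. Independently label each node $+$ with probability $\lambda\alpha^2$, $-$ with probability $\lambda\delta^2$, and $0$ otherwise. Suppose that for every fixed $\lambda\in(0,1/4]$, with high probability no candidate contains all the $+$ nodes and avoids all the $-$ nodes. Then the family is universally detectable.
\end{theorem}
\begin{proof}See Appendix~\ref{app:square}.\end{proof}

For connected candidates, the hypothesis holds when the $-$ nodes separate two $+$ nodes with high probability. This leads to the following condition, in which
\[
\delta=\min\{1/2,\ 1-\kmax/n\}.
\]
\begin{itemize}
\item[(F)] If the nodes fail independently with probability $\delta^2$, then with high probability the surviving nodes form at least two connected components.
\end{itemize}

\begin{theorem}\label{thm:suff}
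\mbox{}
\begin{itemize}
\item[(a)] If $\kmin=\omega(\sqrt n)$, then $\{S\in\cS_n:|S|\le n/2\}$ is universally detectable.
\item[(b)] If no local limit has EIT, then the same conclusion holds for $\kmin=\omega(\log n)$.
\item[(c)] If there are no narrow necks and (F) holds, then $\{S\in\cS_n:|S|\ge n/2\}$ is universally detectable.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:suff}. For (b), the absence of EIT gives, at each node, a local polynomial of small norm that is large on every long path from that node. Chaining $\lceil\log n\rceil$ such polynomials pays for the unknown location.
\end{proof}

Part (b) applies whenever all local limits are recurrent. For example, it applies when all balls of radius $r\ge1$ have at most $Cr^2$ nodes \cite{LP}.

\subsection{Necessary Conditions}

\begin{theorem}\label{thm:nec}
If $\cS_n$ is universally detectable, then $\kmin=\omega(\log n)$. If in addition there are no narrow necks, then (F) holds.
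\end{theorem}
\begin{proof}
See Appendix~\ref{app:nec}. When (F) fails, we take the anomalous set to be the large component of a site percolation. The data then cannot be reliably distinguished from independent samples of a mixture of $p$ and $q$.
\end{proof}

The next theorem shows that the hypothesis of Theorem~\ref{thm:suff}(b) is exact.

\begin{theorem}\label{thm:eit}
The following are equivalent.
\begin{itemize}
\item[(i)] No local limit of the networks $G_n$ has EIT.
\item[(ii)] Every sequence of connected subgraphs of the $G_n$, with sizes tending to infinity, has logarithmic resolution. Here each subgraph is regarded as a network in its own right.
\end{itemize}
If the $G_n$ are vertex-transitive, then these are also equivalent to the following.
\begin{itemize}
\item[(iii)] The networks $G_n$ have logarithmic resolution.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:eit}.\end{proof}

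Theorems~\ref{thm:suff} and~\ref{thm:nec} together give matching conditions on both sizes.

\begin{theorem}[Optimality]\label{thm:opt}
Suppose that there are no narrow necks and that no local limit has EIT. Then $\cS_n$ is universally detectable if and only if $\kmin=\omega(\log n)$ and (F) holds.
\end{theorem}

\section{Application to Specific Networks}\label{sec:special}

In the absence of narrow necks, (F) can be checked locally. Fix $K=10D^2$ and a corresponding $M\ge2$. Let $\cU$ be the family of nonempty connected sets with fewer than $M$ nodes, and let $\partial U$ be the set of nodes outside $U$ with a neighbor in $U$. Appendix~\ref{app:fail} proves that
\begin{equation}\label{eq:F}
\text{(F)}\iff\Lambda(\delta^2)\to\infty,\qquad\text{where }\Lambda(\rho)=\sum_{U\in\cU}\rho^{|\partial U|}.
\end{equation}

\subsection{Detecting Connected Set in Lattice Networks}

\begin{theorem}[Optimality]\label{thm:lattice}
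Let $G_n$ be the lattice $\{0,\dots,N-1\}^d$, with $n=N^d$ and $d\ge2$ fixed. Then $\cS_n$ is universally detectable if and only if
\[
\kmin=\begin{cases}\omega(\log n),&d=2,\\ \omega(\sqrt n),&d\ge3,\end{cases}
\qquad\text{and}\qquad n-\kmax=\omega\big(n^{1-1/(4d)}\big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lattice}.\end{proof}

For rectangles, the minimum size is $\omega(\log n)$ in every dimension \cite{ZLP}. Ignorance of the shape therefore leaves this order unchanged in the plane, and raises it to $\omega(\sqrt n)$ from dimension three on.

\subsection{Detecting Connected Set in Vertex-Transitive Networks}

\begin{corollary}
Let the $G_n$ be vertex-transitive with no narrow necks, and let $\kappa$ be the vertex connectivity of $G_n$. Suppose that $\kmin=\omega(\sqrt n)$, or that $\kmin=\omega(\log n)$ and no local limit has EIT. Then $\cS_n$ is universally detectable if and only if $n-\kmax=\omega(n^{1-1/(2\kappa)})$.
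\end{corollary}
\begin{proof}
For large $n$, each $\partial U$ with $U\in\cU$ is a separator, so $|\partial U|\ge\kappa$. Remove a separator of size $\kappa\le D$. At most $D^2<K$ edges leave the smallest remaining component, so this component belongs to $\cU$. It has at least $n/M$ images under automorphisms, and $|\cU|=O(n)$. Hence $\Lambda(\delta^2)=\Theta(n\delta^{2\kappa})$. Now apply \eqref{eq:F} and Theorems~\ref{thm:suff} and~\ref{thm:nec}.
\end{proof}

\subsection{Detecting Connected Set in Ring Networks}

The assumption on necks cannot be dropped. On a ring, the complement of an interval is an interval, and taking complements only exchanges $p$ and $q$. The first part of Theorem~\ref{thm:nec} therefore shows that $n-\kmax=\omega(\log n)$ is necessary. This matches the sufficient condition in \cite{ZLP} and closes the gap left there for rings. Condition (F) would instead require $n-\kmax=\omega(\sqrt n)$.

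\section{Conclusion}\label{sec:con}

We have characterized the networks on which connected structures of unknown shape can be detected at logarithmic resolution, and we have shown that the largest detectable size obeys a square law. Three questions remain. When a local limit has EIT, the general theorems only place the minimum size between the orders $\log n$ and $\sqrt n$. The maximum size is not determined for general networks with narrow necks. Finally, our results are statistical, and we make no claim about the running time of \eqref{eq:test}.

\appendix
\bigskip\noindent{\Large\textbf{Appendix}}

\section{Proof of Proposition~\ref{prop:test}}\label{app:test}

We write $\Phi_r$ for $\Phi_r^T$.

\begin{lemma}\label{lem:phi}
Let $\xi$ have independent coordinates and mean $\theta$, with $|\xi_x-\theta_x|\le1$ for all $x$.
\begin{itemize}
\item[(a)] For all $z$ and all real $\eta$, $\Phi_r(z+\eta\one)\le e^{n\eta^2}\Phi_{r+1}(z)$.
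\item[(b)] If $\theta=0$, then $\E\Phi_r(\xi)\le\|T\|_{r+1}^2$.
\item[(c)] If $T(\theta)\ne0$, then $\E[1/\Phi_4(\xi)]\le\|T(\theta)\|^{-2}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $\partial_AT(z+\eta\one)=\sum_{F\supset A}\eta^{|F\setminus A|}\partial_FT(z)$. By the Cauchy--Schwarz inequality, its squared norm is at most $(1+\eta^2)^n\sum_{F\supset A}\|\partial_FT(z)\|^2$. Multiply by $r^{|A|}$ and sum over $A$.

(b) Distinct monomials in $\xi$ are orthogonal, so $\E\|\partial_AT(\xi)\|^2\le\sum_{F\supset A}\|c_F\|^2$. Sum in the same way.

(c) Number the nodes $1,\dots,n$. Put $\xi^{(i)}=(\xi_1,\dots,\xi_i,\theta_{i+1},\dots,\theta_n)$ and
\[
Z_i=\sum_{A\subset\{1,\dots,i\}}4^{|A|}\|\partial_AT(\xi^{(i)})\|^2 .
\]
Then $Z_0=\|T(\theta)\|^2$ and $Z_n=\Phi_4(\xi)$. Let $u$ and $v$ be the vectors with components $2^{|A|}\partial_AT(\xi^{(i-1)})$ and $2^{|A|}\partial_{A\cup\{i\}}T(\xi^{(i-1)})$, indexed by $A\subset\{1,\dots,i-1\}$. Suppose inductively that $\|u\|^2=Z_{i-1}>0$. With $\zeta=\xi_i-\theta_i$ and $s=\langle u,v\rangle/\|u\|^2$,
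\[
Z_i=\|u+\zeta v\|^2+4\|v\|^2\ge Z_{i-1}(1+2s\zeta+4s^2)>0 .
\]
The reciprocal of the last factor is convex in $\zeta\in[-1,1]$, and $\zeta$ is centered and independent of $(u,v)$. Its conditional mean is thus at most the average of its values at $\pm1$, which is
\[
\frac{1+4s^2}{1+4s^2+16s^4}\le1 .
\]
Hence $1/Z_i$ is a supermartingale.
\end{proof}

Fix $m$ and $B=B_i$. Put $T=T_m$, $t=\|T\|_7$ and $w=\frac14\log(1/t)$, with $n$ so large that $t<1$. Let $\hat p=n^{-1}\sum_y\one_B(Y_y)$. Under either hypothesis, Chebyshev's inequality gives $n(\hat p-\E\hat p)^2\le w$ outside an event of probability at most $1/w$. We work outside this event.

Under $H_0$, put $\xi_x=\one_B(Y_x)-p(B)$. By (a), $\Phi_5(\hat\xi^{\,i})\le e^w\Phi_6(\xi)$. By (b) and Markov's inequality,
\[
P\big(\Phi_5(\hat\xi^{\,i})\ge t\big)\le1/w+e^wt\le\epsilon_{m,n}:=1/w+\sqrt t .
\]

Under $H_{1,S}$, suppose that $\Delta=q(B)-p(B)\ge1/m$, and take $a$ from \eqref{eq:cert}. Put $\xi_x=\one_B(Y_x)-p(B)-\Delta a$, so that $\xi$ has mean $\theta=\Delta(\one_S-a\one)$. Then $\xi=\hat\xi^{\,i}+\eta\one$ with $n\eta^2\le2w+2n(a-|S|/n)^2$. If $\Phi_5(\hat\xi^{\,i})<t$, then (a) and \eqref{eq:cert} give $\Phi_4(\xi)\le te^{2w}\|T(\theta)\|^2$. By (c),
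\[
P_S\big(\Phi_5(\hat\xi^{\,i})<t\big)\le1/w+te^{2w}=\epsilon_{m,n}.
\]

Since $\epsilon_{m,n}\to0$ for each $m$, we can choose $J_n\to\infty$ with $J_n\sum_{m\le J_n}\epsilon_{m,n}\to0$. This quantity bounds the type I error for all $p$. If $p\ne q$, then some $i$ and $m$ satisfy $q(B_i)-p(B_i)\ge1/m$, and the type II error is eventually at most $\epsilon_{m,n}$. \qed

\section{Proof of Theorem~\ref{thm:square}}\label{app:square}

Fix $m$ and put $\lambda=1/(224m^2)$. Let $\sigma_x$ be the label of $x$, and let $\rho_+,\rho_-,\rho_0$ be the three label probabilities. Note that $\rho_0\ge1/2$. Let $f(\sigma)$ be the indicator that some candidate contains all $+$ nodes and no $-$ node, so that $\E f\to0$. Define
\[
\phi_x^+=\lambda\alpha\Big(\frac{\one\{\sigma_x=+\}}{\rho_+}-\frac{\one\{\sigma_x=0\}}{\rho_0}\Big),\qquad
\phi_x^-=-\lambda\delta\Big(\frac{\one\{\sigma_x=-\}}{\rho_-}-\frac{\one\{\sigma_x=0\}}{\rho_0}\Big).
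\]
Both are centered, with variance at most $\lambda+2\lambda^2\le2\lambda$. This bound is where the squares in the label probabilities are used. Define $T_{ij}$ by
\begin{equation}\label{eq:gen}
\E\Big[f\prod_x\big(1+z_x(a\phi_x^++b\phi_x^-)\big)\Big]=\sum_{i,j\ge0}a^ib^j\,T_{ij}(z).
\end{equation}
Each $T_{ij}$ is multilinear and homogeneous of degree $i+j$. Let $T_m$ be the vector of the polynomials $2(2m)^{i+j}T_{ij}$, for $i+j\le n$.

\emph{The norm is small.} For complex $a,b$ of modulus one, the variables $\phi_x=a\phi_x^++b\phi_x^-$ are independent and centered, with $\E|\phi_x|^2\le8\lambda$. Bessel's inequality gives
\[
\sum_A(8\lambda)^{-|A|}\Big|\E\Big[f\prod_{x\in A}\phi_x\Big]\Big|^2\le\E f .
\]
Averaging $a$ and $b$ over the unit circle yields $\sum_{i,j}\|T_{ij}\|^2_{1/(8\lambda)}\le\E f$. Since $1/(8\lambda)=7(2m)^2$, we obtain $\|T_m\|_7^2\le4\E f\to0$.

\emph{Every candidate is certified.} Fix a candidate $S$, and put $s=|S|/n$ and $u=\one_S-s\one$. Consider a second random labeling. Each node of $S$ is labeled $+$ with probability $\rho_+/s$, each other node is labeled $-$ with probability $\rho_-/(1-s)$, and all remaining labels are $0$. Under this labeling, $f=1$ always. Node $x$ is $+$ with probability $\rho_+(1+u_x/s)$ and $-$ with probability $\rho_-(1-u_x/(1-s))$. Hence the density of this labeling relative to the first is the product in \eqref{eq:gen}, with $z=u$, $a=\alpha/s\le1$ and $b=\delta/(1-s)\le1$. For $\Delta\ge1/m$, it follows that
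\[
1\le\sum_{i,j}|T_{ij}(u)|\le\frac43\Big(\sum_{i,j}4^{i+j}T_{ij}(u)^2\Big)^{1/2}\le\|T_m(\Delta u)\|.
\]
This is \eqref{eq:cert} with center $|S|/n$, and Proposition~\ref{prop:test} applies. \qed

\section{Proof of the Local Form of Condition (F)}\label{app:fail}

Assume that there are no narrow necks, and take $K$ and $M$ as in Section~\ref{sec:special}. We use the cut-counting theorem of Karger and Stein \cite{KS}: in a $K$-edge-connected multigraph on at most $n$ nodes, for $j\ge K$, at most $n^{\lceil2j/K\rceil}\le n^{3j/K}$ cuts have at most $j$ edges.

\begin{lemma}\label{lem:unique}
If the nodes fail independently with probability $\rho\le n^{-1/(3D)}$, then with high probability at most one surviving component has $M$ or more nodes.
\end{lemma}
\begin{proof}
Let $N_j$ be the number of sets $U$ such that $U$ and $V\setminus U$ are both connected, both have at least $M$ nodes, and exactly $j$ edges join them. Thus $N_j=0$ for $j<K$.

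To bound $N_j$, open each edge independently with probability $1/2$. Call an open cluster with at least $M$ nodes a seed. Partition $V$ by assigning each node to a nearest seed, and use the trivial partition if there is no seed. If there are at least two parts, then contracting them gives a $K$-edge-connected multigraph. So at most $2n^{3j/K}$ of the sets counted by $N_j$ are unions of parts.

Fix a set $U$ counted by $N_j$. With probability at least $c^j$, its $j$ cut edges are closed and all other edges within distance $M$ of them are open. In that case no seed crosses the cut. Moreover, each endpoint of a cut edge lies in a seed, because its side is connected and has at least $M$ nodes. Every node is then strictly closer to a seed on its own side than to any seed on the other side, so $U$ is a union of parts. Taking expectations gives $N_jc^j\le2n^{3j/K}$.

Now suppose that two surviving components $V_1,V_2$ have at least $M$ nodes each. Let $U$ be the component of $V\setminus V_1$ in $G_n$ that contains $V_2$. Its complement is connected, so $U$ is counted by some $N_j$. The endpoints in $U$ of its cut edges are adjacent to $V_1$ and have therefore failed. There are at least $j/D$ of them. The probability that such a $U$ exists is at most
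\[
\sum_{j\ge K}N_j\rho^{j/D}\le2\sum_{j\ge K}\big(c^{-1}n^{-1/(30D^2)}\big)^j\to0.\qedhere
\]
\end{proof}

We now prove \eqref{eq:F}. Each set $U\cup\partial U$, $U\in\cU$, meets a bounded number of the others. Greedy coloring thus gives a subfamily $\cU_0$ on which these sets are disjoint and
\begin{equation}\label{eq:disjoint}
\sum_{U\in\cU_0}\delta^{2|\partial U|}\ge c\,\Lambda(\delta^2).
\end{equation}
The events that $U$ survives and $\partial U$ fails are independent over $\cU_0$, and have probabilities at least $(3/4)^M\delta^{2|\partial U|}$. If $\Lambda(\delta^2)\to\infty$, then two of them occur with high probability, which gives (F).

Conversely, suppose that $\Lambda(\delta^2)$ is bounded along a subsequence. The singletons in $\cU$ show that $n\delta^{2D}=O(1)$, so Lemma~\ref{lem:unique} applies with $\rho=\delta^2$. By Harris's inequality \cite{LP}, the probability that no $\partial U$ fails entirely is at least $\prod_{U}(1-\delta^{2|\partial U|})\ge e^{-2\Lambda(\delta^2)}$. On this event, no component has fewer than $M$ nodes. Hence (F) fails. \qed

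\section{Proof of Theorem~\ref{thm:suff}}\label{app:suff}

\emph{Part (a).} Apply Theorem~\ref{thm:square} with the parameters $\kmin/n$ and $1/2$. There are at least $n/(D^2+1)$ nodes with disjoint closed neighborhoods. Independently, each is labeled $+$ and has all its neighbors labeled $-$ with probability at least $\lambda(\kmin/n)^2(\lambda/4)^D$. With high probability this happens at two nodes, and then no connected set agrees with the labels.

\emph{Part (c).} Apply Theorem~\ref{thm:square} with the parameters $1/2$ and $\delta$. For $U\in\cU_0$, the probability that $U$ is labeled $+$ and $\partial U$ is labeled $-$ is at least $(\lambda/4)^M\lambda^{DM}\delta^{2|\partial U|}$. By \eqref{eq:F} and \eqref{eq:disjoint}, two of these independent events occur with high probability.

\emph{Part (b).} A \emph{$3$-path of length $\ell$ from $x$} is a sequence of distinct nodes $x=y_0,y_1,\dots,y_\ell$ with consecutive distances at most $3$. As a set, we identify it with $\{y_1,\dots,y_\ell\}$. Sekanina's theorem \cite{Sek} states that the nodes of any finite connected graph can be ordered to form a $3$-path.

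\begin{lemma}\label{lem:ell}
Suppose that no local limit has EIT. For every $\lambda>0$ there is an $\ell$ such that, for large $n$, every random $3$-path $\gamma$ of length $\ell$ from any fixed node of $G_n$ satisfies $\E(1+\lambda)^{|\gamma\cap\gamma'|}\ge2$.
\end{lemma}
\begin{proof}
Otherwise there are counterexamples with $\ell,n\to\infty$. Pass to a subsequence along which the rooted networks converge, as do the laws of all initial segments of the paths. This gives a random infinite $3$-path $\gamma$ in a local limit $(G,o)$ with $\E(1+\lambda)^{|\gamma\cap\gamma'|}\le2$. Add $o$ to the set $\gamma$, which keeps this expectation finite.

The nodes within distance one of $\gamma$ form an infinite connected set. Let $\tilde\gamma$ be the lexicographically first infinite self-avoiding path from $o$ in this set. A proper edge coloring of the square of $G$ gives finitely many permutations $\tau_1,\dots,\tau_s$ of the nodes, including the identity, such that any $y,y'$ at distance at most two satisfy $y=\tau_i(y')$ for some $i$. Hence
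\[
|\tilde\gamma\cap\tilde\gamma'|\le(D+1)\sum_{i=1}^s|\gamma\cap\tau_i\gamma'|.
\]
By the Cauchy--Schwarz inequality,
\[
\E(1+\lambda)^{|\gamma\cap\tau_i\gamma'|}=\sum_{A\text{ finite}}\lambda^{|A|}\Pr(A\subset\gamma)\Pr(A\subset\tau_i\gamma)\le\E(1+\lambda)^{|\gamma\cap\gamma'|}.
\]
H\"older's inequality now gives $\E(1+\lambda)^{|\tilde\gamma\cap\tilde\gamma'|/(s(D+1))}<\infty$. Thus $G$ has EIT, a contradiction.
\end{proof}

By (a), it remains to detect the candidates with $|S|\le\sqrt{n\log n}$. Fix $m$, put $\lambda=e^{-4}/(56m^2)$, and take $\ell$ from Lemma~\ref{lem:ell}. For each node $x$, let $\pi_x$ minimize
\[
\mathcal E(\pi)=\sum_{A\ne\emptyset}\lambda^{|A|}\pi(A\subset\gamma)^2=\E(1+\lambda)^{|\gamma\cap\gamma'|}-1
\]
over the laws $\pi$ of $3$-paths of length $\ell$ from $x$. Then $\mathcal E(\pi_x)\ge1$. For $A\ne\emptyset$, put $g_x(A)=\lambda^{|A|}\pi_x(A\subset\gamma)/\mathcal E(\pi_x)$. For every such $3$-path $\gamma$,
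\begin{equation}\label{eq:g}
\sum_{\emptyset\ne A\subset\gamma}g_x(A)\ge1,\qquad\sum_{A\ne\emptyset}\lambda^{-|A|}g_x(A)^2=\frac1{\mathcal E(\pi_x)}\le1 .
\end{equation}
The first inequality holds because moving $\pi_x$ toward the point mass at $\gamma$ cannot decrease $\mathcal E$.

Put $b=\lceil\log n\rceil$. A \emph{chain} is a sequence $(x_0,A_1,x_1,\dots,A_b,x_b)$ in which the sets $A_i$ are disjoint and $x_i\in A_i$ for $i\ge1$. Its support is $\bigcup_iA_i$ and its weight is $\prod_ig_{x_{i-1}}(A_i)$. Let $W(A)$ be the largest weight of a chain with support $A$, or zero if there is none. Taking the largest weight avoids a factorial loss from reordering the nodes. Define
\[
T_m(z)=n\sum_A(2m)^{|A|}W(A)\prod_{x\in A}z_x .
\]
Bound $W(A)^2$ by the sum of the squared weights of the chains with support $A$, and sum over the chains from the last link to the first. Using $|A|\le2^{|A|}$ and \eqref{eq:g}, we get
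\[
\|T_m\|_7^2\le n^3\Big(\max_x\sum_{A\ne\emptyset}|A|(28m^2)^{|A|}g_x(A)^2\Big)^b\le n^3(56m^2\lambda)^b\le\frac1n .
\]

For large $n$, every candidate $S$ has more than $b\ell$ nodes. Order it as a $3$-path. Consider the chains in which $x_0$ is the first node, $A_i$ is a nonempty subset of the $\ell$ nodes that follow $x_{i-1}$, and $x_i$ is the last node of $A_i$. Applying \eqref{eq:g} $b$ times shows that their total weight is at least one. Each is determined by its support and the subset $\{x_1,\dots,x_b\}$ of that support. Hence $\sum_{A\subset S}2^{|A|}W(A)\ge1$. For $\Delta\ge1/m$, this gives
\[
T_m(\Delta\one_S)\ge n\ge\exp(|S|^2/n).
\]
This is \eqref{eq:cert} with $a=0$, and Proposition~\ref{prop:test} applies. \qed

\section{Proof of Theorem~\ref{thm:nec}}\label{app:nec}

\emph{Minimum size.} The argument is essentially that of \cite{ZLP}. Suppose that $k=\kmin\le C\log n$ along a subsequence. From a rooted spanning tree, repeatedly remove the subtree below a deepest node whose subtree has at least $k$ nodes. Each removed subtree has at most $Dk$ nodes. This gives at least $(n-k)/(Dk)$ disjoint connected sets of size $k$. Let $S$ be uniform among them. For a fixed $\lambda<\min\{1,1/C\}$, we have $\E(1+\lambda)^{|S\cap S'|}\to1$, so \eqref{eq:second} rules out consistency.

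\emph{Maximum size.} Suppose that (F) fails. By \eqref{eq:F}, we may pass to a subsequence on which $\Lambda(\delta^2)=O(1)$. Put $\rho=\max\{2\delta,n^{-1/2}\}$. Then
\[
\Lambda(\rho^2)\le4^{DM}\Lambda(\delta^2)+|\cU|/n=O(1),
\]
and in particular $\rho=O(n^{-1/(2D)})$.

Let $H$ contain each node independently with probability $\rho$. Let $\bar H$ be the union of $H$ and all components of $V\setminus H$ with fewer than $M$ nodes. Put $S=V\setminus\bar H$. By Lemma~\ref{lem:unique}, $S$ is connected with high probability. Also $|H|\ge\delta n$ with high probability, and $\E|\bar H|=O(\rho n)=o(n)$. Thus $S\in\cS_n$ with high probability.

For $a\in[1/3,1/2]$ and a small fixed $\epsilon\le1/6$, put
\[
q=\Ber(a),\qquad p=\Ber(a+\epsilon),\qquad r=a+\epsilon\rho .
\]
We compare $Q=\E P_S$ with the null law $\Ber(r)^{\otimes n}$. Let $v_x=\one_{\bar H}(x)-\rho$ and $c(A)=\E\prod_{x\in A}v_x$. The likelihood ratio of $Q$ to this null law is the average over $H$ of
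\[
\prod_x\Big(1+\epsilon v_x\frac{Y_x-r}{r(1-r)}\Big).
\]
Since $r(1-r)\ge1/5$, orthogonality bounds its second moment by $\sum_A(5\epsilon^2)^{|A|}c(A)^2$.

Each $v_x$ depends only on the part of $H$ within distance $M$ of $x$. Call a nonempty set \emph{linked} if it is connected when nodes at distance at most $2M$ are declared adjacent. Then $c(A)$ is the product of the values of $c$ on the maximal linked subsets of $A$. The second moment is therefore at most
\begin{equation}\label{eq:cluster}
\exp\Big(\sum_{A\text{ linked}}(5\epsilon^2)^{|A|}c(A)^2\Big).
\end{equation}

Put $\beta_x=\Pr(x\in\bar H\setminus H)\le\sum_{U\in\cU:\,x\in U}\rho^{|\partial U|}$. This sum has a bounded number of terms, so $\sum_x\beta_x^2\le C\Lambda(\rho^2)=O(1)$. If $\bar H$ were replaced by $H$, then $c(A)$ would vanish for $A\ne\emptyset$. Since all factors lie in $[-1,1]$, it follows that
\[
|c(A)|\le2\sum_{x\in A}\beta_x,\qquad c(A)^2\le4|A|\sum_{x\in A}\beta_x^2 .
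\]
By the degree bound, a node belongs to at most $C^j$ linked sets of size $j$. The exponent in \eqref{eq:cluster} is thus at most $\sum_{j\ge1}4j(5C\epsilon^2)^j\sum_x\beta_x^2$. This is at most $\log2$ for a small $\epsilon$ that does not depend on $n$ or $a$. The total variation distance between $Q$ and $\Ber(r)^{\otimes n}$ is then at most $1/2$.

The value $r$ depends on $n$, whereas universal consistency concerns fixed distributions. We remove this discrepancy by averaging over $a$. For a given test, let $e_n(s)$ be its type I error under $\Ber(s)$, and let $e_n'(a)$ be its largest type II error for the pair $(p,q)$ above. We have shown that
\[
e_n(a+\epsilon\rho)+e_n'(a)\ge1/2-o(1)
\]
uniformly in $a\in[1/3,1/2]$. Integration gives
\[
\int_0^1e_n(s)\,ds+\int_{1/3}^{1/2}e_n'(a)\,da\ge1/12-o(1).
\]
For a universally consistent test, both integrals would tend to zero by dominated convergence. \qed

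\section{Proof of Theorem~\ref{thm:eit}}\label{app:eit}

A local limit of subgraphs of the $G_n$ is a subgraph of a local limit of the $G_n$, and EIT passes from a subgraph to the whole graph. Hence (i) implies (ii) and (iii) by Theorem~\ref{thm:suff}(b).

Now let $G$ be a local limit with EIT. Decreasing $\lambda\le1$ if necessary, we have a random path $\gamma$ from a node $o$ with
\begin{equation}\label{eq:two}
\E(1+\lambda)^{|\gamma\cap\gamma'|}\le2 .
\end{equation}

\subsection*{Failure of (ii)}

Every finite subgraph of $G$ is a subgraph of some $G_n$. Let $s(r)$ be the largest size of a sphere of radius $r$ in $G$.

If $s(r)=e^{o(r)}$, take the ball of radius $r$ around $o$, and let $S$ consist of the first $\lfloor r/2\rfloor$ nodes of $\gamma$. The logarithm of the size of the ball is $o(r)$, and the risk is at least $1/2$ by \eqref{eq:second} and \eqref{eq:two}.

Otherwise, $s(r)e^{-2cr}$ is unbounded for some fixed $c\in(0,1]$. There are then arbitrarily large $r$ at which it exceeds all its earlier values. For such an $r$, take as the network a breadth-first tree of depth $r$, rooted at the center of a sphere of size $s(r)$. Its size is between $e^{2cr}$ and $D^{r+1}$. Write $|y|$ for the depth of $y$, and $\mu(y)$ for the fraction of depth-$r$ nodes that descend from $y$. Then
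\[
\mu(y)\le s(r-|y|)/s(r)\le e^{-2c|y|}.
\]

Fix integers $a$ and $N$, and choose $t$ with $Ne^{-2ct}\le1/2$. The $N$ heaviest nodes at depth $t$ have total mass at most $1/2$. The other nodes at that depth carry the rest, so each of these $N$ nodes has mass at least $D^{-t}/2$. In the subtree of each, select a node $y$ that maximizes $\mu(y)e^{c|y|}$. Its depth is bounded independently of $r$, since $e^{-c|y|}\ge D^{-t}/2$. By maximality, the path from $y$ to a uniform depth-$r$ descendant visits any given node $j$ levels below $y$ with probability at most $e^{-cj}$.

Choose one of the $N$ selected nodes uniformly, and let $S$ be the union of $a$ independent such paths from it. Two paths share $O(1)$ nodes on average, so $ar/2\le|S|\le a(r+1)$ with probability tending to one as $r\to\infty$. The sets $S$ and $S'$ are disjoint unless they start at the same node. In that case, given $S'$, each path of $S$ meets $S'$ in an initial segment, which has more than $j$ nodes with probability at most $ae^{-cj}$. Hence
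\[
\E e^{(c/2)|S\cap S'|}\le1+(Ca)^a/N\le2
\]
for a suitable $N=N(a)$. Let $a\to\infty$ slowly with $r$. Then \eqref{eq:second}, with the fixed divergence $e^{c/2}-1$, shows that (ii) fails.

\subsection*{Failure of (iii)}

Let the $G_n$ be vertex-transitive, and work along a subsequence that converges to $G$. Fix $p,q$ with $\chi^2(q\|p)=\lambda$. Choose integers $a,\ell\to\infty$ so slowly that the balls of radius $\ell$ in $G_n$ and $G$ agree and $\ell\le\log\log n$. We also require that $a$ divide $\ell$ and that $a4^a=o(\ell)$.

We build $S$ as a comb. Its spine is a fixed geodesic with $h=\lfloor\frac14\log_Dn\rfloor$ nodes, which exists by the degree bound. At $b=\lfloor ha/\ell\rfloor$ spine nodes spaced $\ell/a$ apart, attach independent copies $\gamma_1,\dots,\gamma_b$ of the first $\ell$ nodes of $\gamma$. Copies whose indices differ by at least $2a$ lie in disjoint balls. For $i\ne j$, the Cauchy--Schwarz inequality gives $\E|\gamma_i\cap\gamma_j|\le\E|\gamma\cap\gamma'|\le1/\lambda$. The total expected overlap is thus $O(ab)=o(b\ell)$. So $b\ell/2\le|S|\le2b\ell$ with high probability, and $b\ell=\omega(\log n)$.

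Let $Q=\E P_S$ and $L=dQ/dP$. We claim that $Q(L>\sqrt n)\to0$. Let $K_0$ be the Markov operator that resamples the spine from $q$. For $1\le j\le2a$, let $K_j$ be the operator that draws the paths $\gamma_i$ with $i\equiv j\pmod{2a}$ and resamples their nodes from $q$. Then $\E_Qf=\E_P[K_{2a}\cdots K_1K_0f]$. For $0\le f\le1$, the Cauchy--Schwarz inequality, the identity in \eqref{eq:second}, and \eqref{eq:two} give
\[
\E_PK_0f\le2^{h/2}(\E_Pf)^{1/2},\qquad\E_PK_jf\le2^{b/2}(\E_Pf)^{1/2}\quad(j\ge1).
\]
Take $f=\one\{L>\sqrt n\}$. Then $\E_Pf\le n^{-1/2}$ and $\E_PK_0f\le n^{-1/8}$. Iterating the second inequality yields
\[
Q(L>\sqrt n)\le2^b\,n^{-4^{-a}/8}\to0,
\]
because $b=o(4^{-a}\log n)$ and $4^{-a}\log n\to\infty$.

Finally, move the comb by a uniformly random automorphism. The function $\tilde L=L\one\{L\le\sqrt n\}$ has mean $1-o(1)$ under $P$. It depends only on the $\ell$-neighborhood $W$ of the spine, which has $n^{o(1)}$ nodes. Two independent images of $W$ meet with probability at most $|W|^2/n$. Hence the average of $\tilde L$ over the automorphisms has variance at most $\sqrt n\,|W|^2/n\to0$. The average of $L$ is at least as large and has mean one, so it tends to one in $L^1(P)$. With $\kmin=\lfloor b\ell/2\rfloor$, every test therefore has risk at least $1-o(1)$ along the subsequence. \qed

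\section{Proof of Theorem~\ref{thm:lattice}}\label{app:lattice}

\emph{Maximum size.} Suppose that $U\in\cU$ touches exactly $j$ faces of the lattice, where $j\le d$ for large $N$. One step outward from an extreme node, in each of the other $2d-j$ directions, gives distinct nodes of $\partial U$. There are $O(N^{d-j})$ such sets. Hence
\[
n\delta^{4d}\le\Lambda(\delta^2)\le C\sum_{j=0}^dN^{d-j}\delta^{4d-2j}=C\sum_{j=0}^d(n\delta^{4d})^{1-j/d}\delta^{2j}.
\]
By \eqref{eq:F}, condition (F) is equivalent to $n\delta^{4d}\to\infty$, which is the stated condition on $\kmax$.

\emph{Minimum size.} For $d=2$, all local limits are subgraphs of $\Z^2$ and hence recurrent, so Theorem~\ref{thm:opt} applies. For $d\ge3$, Theorems~\ref{thm:suff} and~\ref{thm:nec} leave only the necessity of $\kmin=\omega(\sqrt n)$. Suppose that $\kmin\le C_0\sqrt n$ along a subsequence. We run an unpredictable path through a tube that winds through the lattice.

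Put $k=\lceil9^{d-1}C_0\sqrt n\rceil$ and $w=\lfloor\frac14(n/k)^{1/(d-1)}\rfloor$. Then $w\to\infty$ and $w=o(N)$. For large $n$, the grid $\{1,\dots,\lfloor N/w\rfloor-2\}^{d-1}$ has at least $k/N+2$ nodes. Let $z_0,z_1,\dots$ be a Hamiltonian path in it, and let $\psi$ be the piecewise linear curve with $\psi(iN)=wz_i$. For $t=iN+r$ with $0\le r<N$, put $h(t)=r$ if $i$ is even and $h(t)=N-1-r$ if $i$ is odd.

Let $U_{j,i}$, for $i,j\ge0$, be independent and uniform on $[0,1]^{d-1}$. Let $\Theta_j$ be the linear interpolation of $i\mapsto U_{j,i}$. Put $r_j=2^{3j/4}/8$, and let $J$ be the largest integer with $\sum_{j\le J}r_j\le w$. For $0\le t<k$, define
\[
X_t=\Big\lfloor\psi(t)+\sum_{j=0}^Jr_j\Theta_j(t/2^j)\Big\rfloor,\qquad
\Sigma_t=\{h(t)\}\times\big(X_t+\{0,1\}^{d-1}\big),
\]
with rounding in each coordinate. Since $w/N+\sum_jr_j2^{-j}<1$ for large $n$, each coordinate of $X_t$ changes by at most one per step. Thus $S=\bigcup_t\Sigma_t$ is a connected subset of the lattice.

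For $i=\lfloor t/N\rfloor$, the set $\Sigma_t$ lies in the deterministic region
\[
\Gamma_t=\{h(t)\}\times(wz_i+[-w,3w]^{d-1}).
\]
Each $\Gamma_t$ meets at most $9^{d-1}$ of these regions, because the $z_i$ are distinct. Consequently $|S|\ge k/9^{d-1}\ge\kmin$, and every realization $S'$ has $O(1)$ nodes in each $\Gamma_t$.

Fix $S'$ and put $\chi_t=\one\{\Sigma_t\cap S'\ne\emptyset\}$. This sequence is adapted to the $\sigma$-fields $\cF_t$ generated by the $U_{j,i}$ with $i\le\lceil t/2^j\rceil$. For $s\ge2$, take the largest $j\le J$ with $2^{j+1}\le s$. Then $r_j\ge c\min\{s^{3/4},w\}$, and $\Theta_j((t+s)/2^j)$ gives weight at least $1/2$ to a variable $U_{j,i}$ that is independent of $\cF_t$. Given $\cF_t$, each value of $X_{t+s}$ therefore has probability at most $(2/r_j)^{d-1}$. Since $3(d-1)/4\ge3/2$,
\[
\sum_{s=0}^{k-1-t}\E[\chi_{t+s}\mid\cF_t]\le2+C\sum_{s=2}^{k}\Big(s^{-3/2}+\frac kn\Big)\le C_1
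\]
for a constant $C_1\ge2$. Expanding the product and conditioning successively, we obtain
\[
\E\prod_t\Big(1+\frac{\chi_t}{2C_1}\Big)\le\sum_{j\ge0}2^{-j}=2 .
\]
Now $|S\cap S'|\le2^{d-1}\sum_t\chi_t$, so $\E(1+\lambda)^{|S\cap S'|}\le2$ for some fixed $\lambda\in(0,1]$. Replacing $S$ by a connected subset of size $\kmin$ preserves this bound. By \eqref{eq:second}, every test has risk at least $1/2$ along the subsequence. \qed

\end{document}
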